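**Research article**

Claude

*Autonomous unpublished manuscript*

# Sharp communication lower bounds for event-triggered distributed optimization with time delay

**Abstract:** This article bounds the communication that any triggering rule can save in the delayed proportional-integral (PI) optimization protocol with held broadcasts. Let $\delta$ be the distance from the delay to an explicit critical delay, and let the decision dimension be at least twice the multiplicity of the largest Laplacian eigenvalue. If $\delta$ and all inter-event times are at most a small $\varepsilon$, convergence on one quadratic instance requires $(1-O(\varepsilon))\Gamma/(2\delta)$ broadcasts per unit time. When that eigenvalue is simple, $\Gamma$ is the squared $\ell^1$ norm of its unit eigenvector. If, in addition, the gradient gain is the inverse of the strong convexity constant, periodic broadcasting attains this bound asymptotically for all smooth strongly convex costs. For the same gain, isotropic quadratic costs and synchronous broadcasts in dimension at least two, an exact result holds without any bound on the inter-event times: on a slotted channel, some rule converges from all initial data if and only if transmitting in every slot does.

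**Keywords:** multi-agent systems; event-triggered; distributed optimization; time delay; lower bound

## 1. Introduction

In a distributed optimization problem (DOP), a network of agents minimizes a sum of private costs by exchanging messages. Event-triggered communication is intended to keep the number of messages small.

In [2], a continuous-time PI algorithm was implemented with periodic and with event-triggered broadcasts, without delay. Delays in related algorithms were handled by matrix inequalities in [3] and by passivity in [4]. In [1], Tang, Zhu and Pu combined a constant delay with a triggering rule, stated sufficient conditions for convergence and excluded Zeno behavior. These works do not say how many messages are necessary.

Comparisons with periodic sampling are scarce, as noted in [5]. In [6], event triggering was shown to be better for a noisy scalar integrator. In [7], one level-triggering rule was shown to be worse in large delay-free networks. In [8], rate bounds were obtained for a single loop with unknown delay under a prescribed triggering strategy. For consensus, the delay margin $\pi/(2\lambda_N)$ under continuous communication is classical [9]. Exact conditions for periodic sampling are known for delays shorter than the period [10] and for integer multiples of it [11].

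To the best of our knowledge, no bound valid for all triggering rules was known for the protocol of [1]. This article proves three results for it. Here $\mu$ is the gradient gain, $\omega$ the strong convexity constant, $n$ the decision dimension, and $r$ the multiplicity of $\lambda_N$.

1. For every connected undirected graph, every gain and $n\ge2r$, all schedules with short inter-event times obey a lower bound on the broadcast rate near the critical delay (Theorem 1). The schedule may be asynchronous and chosen with full knowledge of the instance.
2. For $\mu\omega=1$, periodic broadcasting attains the order of this bound for all smooth strongly convex costs. It attains the constant when $r=1$ or the graph is vertex-transitive (Theorem 2 and Corollary 1).
3. For $\mu\omega=1$, $n\ge2$ and isotropic quadratic costs, skipping slots never enlarges the convergence region of synchronous broadcasting, however long the pauses are (Theorem 3). On symmetric graphs with $n\ge2r$, the same argument limits the rule of [1] for all its triggering parameters (Corollary 2).

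The lower bounds follow a volume or an area rather than a norm. Wronskians have been used to prove instability of delay equations [12], and positivity of exterior products for a constant delay is due to Mallet-Paret and Nussbaum [13]. Lemma 2 is a quantitative counterpart for arbitrary sampling. The upper bound uses a Zames–Falb multiplier [14], Datko's integral argument [15], and the classical principle that a hold acts as a delay of half a period. The optimal periods follow the square-root law of broadcast scheduling [16].

Section 2 fixes the setting and Section 3 contains the results and proofs. Section 4 evaluates the bounds, and Section 5 concludes.

**Notations:** $\mathrm i$ is the imaginary unit, $\|\cdot\|$ the Euclidean norm, $Y^H$ the conjugate transpose, and $\mathbb N_0=\{0,1,\dots\}$. For $X,Y\in\mathbb R^2$, $X\wedge Y=\det(X,Y)$. Kronecker factors $I_n$ are omitted. Positive constants $c,C$ may change from line to line.

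## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be an unweighted graph on $N\ge2$ nodes with Laplacian $L$.

**Assumption 1:** $\mathcal G$ is undirected and connected.

The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\lambda:=\lambda_N\ge2$. Let $\Pi$ be the orthogonal projector onto the eigenspace of $\lambda$, and put
$$r=\operatorname{rank}\Pi,\qquad p_i=\Pi_{ii},\qquad \Gamma=\frac1r\Big(\sum_{i=1}^N\sqrt{p_i}\Big)^2 .$$
If $r=1$ and $u$ is the unit eigenvector, then $\Gamma=\|u\|_1^2$. If all $p_i$ are equal, as in vertex-transitive graphs and regular bipartite graphs, then $\Gamma=N$.

### 2.2. Problem formulation

The agents seek the minimizer $x^*\in\mathbb R^n$ of $\sum_if_i$.

**Assumption 2:** Each $f_i$ is twice continuously differentiable and $\omega$-strongly convex, and has an $\ell$-Lipschitz gradient.

The lower bounds use only the costs
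$$f_i(y)=\tfrac\omega2\|y-y_i\|^2, \tag{2.1}$$
with arbitrary centers $y_i$.

**Definition 1:** A *schedule* gives each agent a locally finite set $\mathcal T_i\subset[0,\infty)$ of broadcast times containing $0$. The *age* $\alpha_i(t)$ is the time since the latest element of $\mathcal T_i\cap[0,t]$, and the held state is $\hat x_i(t)=x_i(t-\alpha_i(t))$. The schedule has *deadline* $\varepsilon$ if all ages are at most $\varepsilon$. It is *synchronous* if all $\mathcal T_i$ coincide. The numbers of broadcasts are $B_i(T)=|\mathcal T_i\cap[0,T]|$ and $B(T)=\sum_iB_i(T)$.

## 3. Main results

With delay $\wp>0$ and gain $\mu>0$, the protocol in [1, Eq (3.4)] is
$$\dot x_i=-(L\hat x)_i(t-\wp)-\mu\nabla f_i(x_i)-v_i,\qquad \dot v_i=(L\hat x)_i(t-\wp). \tag{3.1}$$
The initial data consist of $x(0)$, a vector $v(0)$ with $\sum_iv_i(0)=0$, and an arbitrary bounded piecewise continuous history $\hat x$ on $[-\wp,0)$. In [1], agent $i$ broadcasts when
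$$\|\hat x_i-x_i\|^2\ge\kappa_1\|(L\hat x)_i\|^2+\kappa_2e^{-\gamma t},\qquad \kappa_1,\kappa_2,\gamma>0. \tag{3.2}$$

**Definition 2:** A trajectory *converges* if $x_i(t)\to x^*$ for all $i$. A *rule* is any map from costs and initial data to schedules. It *solves the DOP* if the trajectory converges for all costs satisfying Assumption 2 and all initial data.

Assumption 1 is in force throughout. Put $m=\mu\omega$, and translate $(x_i,v_i)=(x^*,-\mu\nabla f_i(x^*))$ to the origin. Then $\sum_iv_i\equiv0$ and
$$\dot x=-L\hat x(t-\wp)-mx-\phi(x)-v,\qquad\dot v=L\hat x(t-\wp). \tag{3.3}$$
Here $\phi=\nabla\Psi$ is $\mu\ell$-Lipschitz, $\Psi$ is convex and $\Psi\ge\Psi(0)=0$. For the costs (2.1), $\phi=0$.

Define $\nu>0$, the *critical delay* $\wp^*$ and the distance $\delta$ by
$$\frac{\nu^2(\nu^2+m^2)}{1+\nu^2}=\lambda^2,\qquad \wp^*=\frac{\arctan\nu+\arctan(m/\nu)}{\nu},\qquad\delta=\wp^*-\wp. \tag{3.4}$$
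For $m=1$, this gives $\nu=\lambda$ and $\wp^*=\pi/(2\lambda)$. With $\tau_i(t)=\alpha_i(t-\wp)-\delta$, one has
$$\hat x(t-\wp)=x(t-\wp^*)+d(t),\qquad d_i(t)=-\int_{t-\wp^*-\tau_i(t)}^{t-\wp^*}\dot x_i(s)\,ds. \tag{3.5}$$

**Lemma 1:** Let $\phi=0$, and regard $d$ in (3.3) and (3.5) as an input. Put
$$D=\wp^*+\frac1{\mathrm i\nu}+\frac1{m+\mathrm i\nu}-\frac1{1+\mathrm i\nu}.$$
Then $\operatorname{Im}D<0$, and the impulse response from $d$ to $x$ is
$$2\operatorname{Re}\big(D^{-1}e^{\mathrm i\nu(t+\wp^*)}\big)\Pi+K(t),$$
where $\|K(t)\|+\|\dot K(t)\|\le Ce^{-2\eta t}$ for $t>0$ and some $\eta>0$.

**Proof:** The first claim follows from $\nu/(1+\nu^2)<1/\nu$.

The input does not act on the mode $\lambda_1=0$. With $G(s)=(s+1)/(s(s+m))$, mode $j\ge2$ has transfer function $-\lambda_jG/(1+\lambda_jGe^{-s\wp^*})$.

Consider $s(s+m)+\lambda_j(s+1)e^{-s\tau}$ as $\tau$ increases from $0$, where it is Hurwitz. Zero is never a root. Comparing moduli and arguments shows that imaginary roots first occur at the frequency and delay given by (3.4) with $\lambda_j$ in place of $\lambda$. That frequency strictly increases with $\lambda_j$, and that delay strictly decreases with the frequency. By continuity of the roots, all roots at $\tau=\wp^*$ have negative real part, except $\pm\mathrm i\nu$ when $\lambda_j=\lambda$.

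At $s=\mathrm i\nu$, the derivative of $1+\lambda Ge^{-s\wp^*}$ is $D\ne0$, so the residue is $e^{\mathrm i\nu\wp^*}/D$. For a linear retarded equation, the part of a solution left after removing the modes with $\operatorname{Re}s\ge0$ decays exponentially [17, Chapter 7]. It solves the homogeneous equation, so its derivative decays as well. ∎

**Theorem 1:** Let $m>0$ and $n\ge2r$, and take the costs (2.1). There are $\varepsilon_0,C>0$, depending only on $\mathcal G$ and $m$, such that whenever $|\delta|\le\varepsilon\le\varepsilon_0$, there are initial data with the following property. If a schedule with deadline $\varepsilon$ makes the trajectory converge, then $\delta>0$ and
$$\liminf_{T\to\infty}\frac{B(T)}T\ge(1-C\varepsilon)\frac{\Gamma}{2\delta}.$$

**Proof:** Take $\varepsilon_0\le\wp^*/4$ and fix the schedule, so that $|\tau_i|\le2\varepsilon$. System (3.3) is now linear and acts on each of the $n$ coordinates separately.

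Let $E=\Pi\mathbb C^N$, a real vector space of dimension $2r$. For $\zeta_0\in E$, consider the one-coordinate solution with
$$x(t)=\hat x(t)=\operatorname{Re}(\zeta_0e^{\mathrm i\nu t})\quad(t\le0),\qquad v(0)=\operatorname{Re}\frac{\lambda e^{-\mathrm i\nu\wp^*}\zeta_0}{\mathrm i\nu}.$$
Set $\alpha_i=0$, $d=0$ and $\zeta=\zeta_0$ at negative times. If $d$ vanished, this oscillation would continue forever. Hence Lemma 1 gives
$$x(t)=\operatorname{Re}(\zeta(t)e^{\mathrm i\nu t})+\int_0^tK(t-s)d(s)\,ds,\qquad \dot\zeta=\frac2De^{-\mathrm i\nu(t-\wp^*)}\Pi d. \tag{3.6}$$

*Step 1: $\zeta$ controls the solution.* For a function $y$, write $y^\#(t)=\sup_{s\le t}e^{-\eta(t-s)}\|y(s)\|$. By (3.6),
$$\|x-\operatorname{Re}(\zeta e^{\mathrm i\nu t})\|+\|\dot x-\operatorname{Re}(\mathrm i\nu\zeta e^{\mathrm i\nu t})\|+\|\dot\zeta\|\le Cd^\#.$$
With (3.5), this gives $d^\#\le C\varepsilon(\zeta^\#+d^\#)$. For small $\varepsilon_0$, it follows that $d^\#\le C\varepsilon\zeta^\#$ and $\|\dot\zeta\|\le\eta\zeta^\#/2$.

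Let $\zeta_0\neq0$. As long as $\zeta^\#\le2\|\zeta\|$, the function $e^{\eta t}\|\zeta\|$ is nondecreasing, which forces $\zeta^\#=\|\zeta\|$. By continuity, $\zeta^\#=\|\zeta\|>0$ for all $t$. In particular, the real-linear map $\Phi(t):\zeta_0\mapsto\zeta(t)$ is invertible. Moreover, for $t-2\wp^*-2\pi/\nu\le s\le t$,
$$\|x(s)-\operatorname{Re}(\zeta(t)e^{\mathrm i\nu s})\|+\|\dot x(s)-\operatorname{Re}(\mathrm i\nu\zeta(t)e^{\mathrm i\nu s})\|\le C\varepsilon\|\zeta(t)\|. \tag{3.7}$$

*Step 2: Growth of volume.* Insert (3.7) into (3.5) and then into (3.6). The $i$th column of $\Pi$ has norm $\sqrt{p_i}\le Cp_i$, so
$$\dot\zeta=-\frac{\mathrm i\nu}D\,\Pi\operatorname{diag}(\tau_i)\big(\zeta-e^{-2\mathrm i\nu(t-\wp^*)}\bar\zeta\big)+O\Big(\varepsilon\sum_ip_i|\tau_i|\,\|\zeta\|\Big).$$
This holds for every $\zeta_0$, so it describes the operator $\dot\Phi\Phi^{-1}$ on $E$. The conjugate-linear term has real trace zero. The complex-linear term has real trace $c_0\sum_ip_i\tau_i$, where $c_0=-2\nu\operatorname{Im}D/|D|^2>0$. Since $\sum_ip_i=r$, Liouville's formula yields
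$$\frac{\log\det\Phi(T+\wp)}{c_0}\ge(1-C\varepsilon)\sum_ip_i\int_0^T\alpha_i\,dt-r(\delta+C\varepsilon|\delta|)(T+\wp). \tag{3.8}$$

*Step 3: Counting broadcasts.* An inter-event interval of length $l$ contributes $l^2/2$ to $\int\alpha_i$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_ip_i\int_0^T\alpha_i\,dt\ge\frac{T^2}2\sum_i\frac{p_i}{B_i(T)}\ge\frac{r\Gamma T^2}{2B(T)}.$$

Initialize $2r$ coordinates with the elements $\zeta_0$ of a real basis of $E$, and the other coordinates with zero. This choice does not depend on the schedule. If the trajectory converges, then (3.7) implies $\Phi(t)\to0$. The right side of (3.8) is therefore negative for large $T$, and
$$(1-C\varepsilon)\frac{\Gamma T^2}{2B(T)}<(\delta+C\varepsilon|\delta|)(T+\wp).$$
Both claims follow. ∎

The next theorem gives a matching sufficient condition, which is global and covers nonquadratic costs.

**Theorem 2:** Let $m=1$. There are $\varepsilon_1,C_1>0$, depending only on $\mathcal G$ and $\mu\ell$, with the following property. Suppose that $0<\delta,h_1,\dots,h_N\le\varepsilon\le\varepsilon_1$ and
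$$\Delta:=\delta-\frac12\max_{u=\Pi u,\ \|u\|=1}\sum_ih_iu_i^2\ \ge\ C_1\varepsilon^2 .$$
Then the schedule $\mathcal T_i=h_i\mathbb N_0$ solves the DOP in every dimension, and convergence is exponential.

**Proof:** Take $\varepsilon_1\le\wp^*/3$. Let $\xi=(x,v)$ and $S(t)=\max_{[t-4\wp^*,t]}\|\xi\|$ for $t\ge4\wp^*$. Then $\|\dot\xi\|\le C_0S$, so
$$S(t')\le e^{C_0(t'-t)}S(t)\qquad(t'\ge t). \tag{3.9}$$
Put $\sigma_0=C_0+1$, $A=\operatorname{diag}(h_i/2-\delta)$ and $q=2/(\pi\lambda)<1$.

*Step 1: Averaging the hold.* Write $\dot x=g-Ld$, where $g=-Lx(t-\wp^*)-x-\phi(x)-v$. At times within $\varepsilon$ of $t-\wp^*$, one has $\|g\|+\|\dot g\|\le CS(t)$ and $\|d\|\le C\varepsilon S(t)$. Since $|\tau_i|\le\varepsilon$, Eq (3.5) gives
$$d_i(t)=-\tau_i(t)g_i(t-\wp^*)+O(\varepsilon^2S(t)).$$
The function $\tau_i$ has period $h_i$ and mean $A_{ii}$, so $\tau_i=A_{ii}+\dot\beta_i$ with $|\beta_i|\le\varepsilon^2$. Setting $\rho_{1,i}=-\beta_i(t)g_i(t-\wp^*)$ yields
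$$\dot v=L\big[x(t-\wp^*)-A\dot x(t-\wp^*)+\rho_0+\dot\rho_1\big],\qquad\|\rho_0\|+\|\rho_1\|\le C\varepsilon^2S. \tag{3.10}$$

*Step 2: A frequency inequality.* Let $Z(s)=(1+qs)[I+e^{-s\wp^*}L(s^{-1}I-A)]$. We claim that, for $0<\operatorname{Re}s\le\sigma_0$ and every complex vector $Y$,
$$\operatorname{Re}Y^HZ(s)Y\ge\big(\Delta-C\varepsilon^2|1+s|^2\big)\|Y\|^2. \tag{3.11}$$

For $A=0$, the eigenvalues of $Z$ are $F_j=(1+qs)(1+\lambda_je^{-s\wp^*}/s)$. With $z=s\wp^*$,
$$F_N=\frac{4z}{\pi^2}+\frac\pi{2z}+Q(z),\qquad Q(z)=1+\frac2\pi e^{-z}-\frac\pi2\,\frac{1-e^{-z}}z .$$
The even function $k(\theta)=\operatorname{Re}Q(\mathrm i\theta)=1+\frac2\pi\cos\theta-\frac\pi2\frac{\sin\theta}\theta$ satisfies $k(\pi/2)=k'(\pi/2)=0$. The partial fraction expansion of the cotangent gives
$$k'(\theta)=\sin\theta\Big(\sum_{l\ge1}\frac{\pi}{l^2\pi^2-\theta^2}-\frac2\pi\Big),\qquad0<\theta<\pi,$$
and the bracket has positive derivative. Also, $k\ge1-2/\pi$ on $[\pi,2\pi]$, and $k\ge3/4-2/\pi>0$ beyond $2\pi$. Hence $k(\theta)\ge c\min\{1,(|\theta|-\pi/2)^2\}$.

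The functions $Q$ and $Q'$ are bounded on the right half-plane. The Poisson formula and the mean value theorem therefore give $\operatorname{Re}Q(z)\ge\max\{0,k(\operatorname{Im}z)-C\operatorname{Re}z\}$. Consequently,
$$\operatorname{Re}F_N\ge c\big(\operatorname{Re}z+k(\operatorname{Im}z)\big)\ge c\varrho^2,\qquad\varrho=\min\{1,|s-\mathrm i\lambda|,|s+\mathrm i\lambda|\}.$$
As $F_j$ is affine in $\lambda_j$, also $\operatorname{Re}F_j\ge1-\lambda_j/\lambda$. The part of $\operatorname{Re}Y^HZY$ without $A$ is thus at least $c\varrho_Y^2$, where $\varrho_Y=\varrho\|Y\|+\|Y-\Pi Y\|$.

The remaining part is $-\operatorname{Re}[(1+qs)e^{-s\wp^*}Y^HLAY]$. At $s=\pm\mathrm i\lambda$, its scalar factor equals $2/\pi\mp\mathrm i$. Moreover, $(\Pi Y)^HA\Pi Y$ is real and at most $-\Delta\|\Pi Y\|^2$. Since $2\lambda/\pi>1$ and $\Delta,\|A\|\le\varepsilon$, this part is at least
$$\Delta\|Y\|^2-C\varepsilon|1+s|\,\varrho_Y\|Y\|.$$
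Completing the square in $\varrho_Y$ proves (3.11).

*Step 3: An integral estimate.* Fix $t_0\ge4\wp^*$ and $\sigma\in(0,\sigma_0]$ such that
$$J=\int_{t_0}^\infty e^{-2\sigma t}S^2\,dt<\infty,$$
and put $b=e^{-\sigma t_0}S(t_0)$. The constants below do not depend on $t_0$ or $\sigma$.

Let $\chi$ be $0$ before $t_0$, $1$ after $t_0+1$, and linear in between. Let $X,V,P$ be the Laplace transforms of $\chi x,\chi v,\phi(\chi x)$, and let $\|\cdot\|_\sigma$ be the $L^2$ norm on the line $\operatorname{Re}s=\sigma$. The cutoff creates terms of size $O(S(t_0))$ supported in $[t_0,t_0+1+\wp^*]$. Since $v$ lies in the range of $L$, Eqs (3.3) and (3.10) give
$$\begin{aligned}P&=-(1+s)(X+V)+R_0,&\|R_0\|_\sigma&\le Cb,\\ sV&=L\big[e^{-s\wp^*}(I-sA)X+(1+s)R\big],&\|R\|_\sigma&\le C(\varepsilon^2\sqrt J+b).\end{aligned} \tag{3.12}$$

Clearly $\|(1+s)X\|_\sigma+\|V\|_\sigma\le C\sqrt J$. Conversely, the first line of (3.12) gives $\|V\|_\sigma\le C(\|X\|_\sigma+b)$. For $t\ge t_0+1+4\wp^*$, the bound $\|\dot\xi\|\le C_0S$ gives $S(t)^2\le C\int_{t-4\wp^*}^t\|\xi\|S$. Integrating this, and using (3.9) for earlier times, yields
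$$J\le C(\|X\|_\sigma^2+b^2). \tag{3.13}$$

Let $y+q\dot y=\chi x$ with $y(t_0)=0$. Monotonicity of $\phi$ gives $\phi(\chi x)^T\dot y\ge\phi(y)^T\dot y$, so
$$\phi(\chi x)^T(y+\dot y)=\phi(\chi x)^T\chi x+(1-q)\phi(\chi x)^T\dot y\ge(1-q)\tfrac d{dt}\Psi(y).$$
Since $\Psi\ge0$, the integral of the left side against $e^{-2\sigma t}$ is nonnegative. Put $\varpi=|1+s|^2/|1+qs|^2\in[1,q^{-2}]$. Parseval's identity and (3.12) give
$$\operatorname{Re}\int_{\operatorname{Re}s=\sigma}\varpi\,(1+qs)X^H(X+V)\,|ds|\le Cb\sqrt J. \tag{3.14}$$

Set $Y=X+e^{s\wp^*}R/(1+s)$. The second line of (3.12) becomes
$$V=\frac{e^{-s\wp^*}}sLY-e^{-s\wp^*}LAX+\frac{2+s}{1+s}LR.$$
Therefore, pointwise on the line,
$$(1+qs)X^H(X+V)=Y^HZY+O\big(\|R\|(|1+s|\|Y\|+\|X+V\|)\big).$$
Here $\|(1+s)Y\|_\sigma\le C(\sqrt J+b)$, and for small $\varepsilon_1$, inequality (3.13) also holds with $Y$ in place of $X$. Combining these facts with (3.11) and (3.14) gives
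$$\Delta J\le C_2(\varepsilon^2J+b\sqrt J+b^2).$$
With $C_1=2C_2$, it follows that $J\le Mb^2$ for some $M$ independent of $t_0$ and $\sigma$.

*Step 4: Decay.* As a function of $t_0$, $J$ satisfies $J\le-MJ'$, so $J=O(e^{-t_0/M})$. The integral defining $J$ thus remains finite when $\sigma$ is lowered by any amount less than $1/(2M)$. It is finite at $\sigma_0$ by (3.9), and hence, after finitely many steps, at some $\sigma<0$. By (3.9), $S$ decays exponentially. ∎

**Corollary 1:** Let $m=1$, $n\ge2r$ and $0<\varepsilon\le\varepsilon_0$. Let $\mathcal R(\delta)$ be the infimum, over rules with deadline $\varepsilon$ that solve the DOP, of the worst-case value of $\limsup_TB(T)/T$. Then
$$(1-C\varepsilon)\Gamma\le\liminf_{\delta\downarrow0}2\delta\mathcal R(\delta)\le\limsup_{\delta\downarrow0}2\delta\mathcal R(\delta)\le N.$$
If $r=1$ or all $p_i$ are equal, $N$ can be replaced by $\Gamma$.

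**Proof:** The lower bound is Theorem 1. For the bound $N$, apply Theorem 2 with $2\delta$ in place of $\varepsilon$ and
$$h_i=2\delta-8C_1\delta^2. \tag{3.15}$$
For $r=1$, let $u$ be the unit eigenvector, fix $\vartheta\in(0,1)$, and take
$$h_i=\frac{2(1-\vartheta)\delta}{\|u\|_1\max\{|u_i|,\vartheta\}}.$$
Then $\Delta\ge\vartheta\delta$ and $h_i\le2\delta/\vartheta$, so Theorem 2 applies for small $\delta$. Finally, $2\delta\sum_i1/h_i\to\|u\|_1^2$ as $\vartheta\to0$. ∎

The deadline can be removed for synchronous schedules $\mathcal T_i=\mathcal T$. Take $m=1$, the costs (2.1) and a unit eigenvector $u$ for $\lambda$. Then $x_i=-v_i=u_iX$, padded with zero coordinates, solves (3.3) whenever $X(t)\in\mathbb R^2$ solves
$$\dot X(t)=-\lambda\hat X(t-\wp),\qquad X(0)=(0,1),\qquad\hat X=(1,0)\text{ on }[-\wp,0). \tag{3.16}$$
For $y\ge0$, let $[y]$ be the last element of $\mathcal T$ not exceeding $y$.

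**Lemma 2:** Suppose that $\mathcal T$ is finite, or that there are $s_0\ge\wp$ and a nondecreasing $w:(0,\infty)\to(0,1]$ such that
$$w(t-s)\le\lambda\int_{s-\wp}^{\min\{t-\wp,s\}}w(s-[y])\,dy \tag{3.17}$$
for all $s,t\in\mathcal T$ with $s_0\le s<t$. Then $X(t)$ does not tend to zero.

**Proof:** For $s\in\mathcal T$ and $t>s$, let $W(s,t)=X(s)\wedge X(\min\{t,s+\wp\})$. By (3.16),
$$W(s,t)=\lambda\int_{s-\wp}^{\min\{t-\wp,s\}}\hat X(y)\wedge X(s)\,dy.$$
If $y<0$, then $s<\wp$ and the integrand is $1$. If $0\le y<s$, the integrand is $W([y],s)$. This is immediate when $s\le[y]+\wp$. Otherwise it holds because $\dot X$ is parallel to $X([y])$ between the times $[y]+\wp$ and $s$. Induction on $s$ now gives $W>0$.

If $\mathcal T$ is finite, its last sample is therefore nonzero, and $X$ is unbounded.

Otherwise, $W$ takes finitely many values on pairs in $\mathcal T$ with $s<s_0$. Let $c>0$ be the least of them. Induction using (3.17) gives $W(s,t)\ge cw(t-s)$ for all $s<t$ in $\mathcal T$. Taking $t\ge s+\wp$ shows that $X(s)\wedge X(s+\wp)\ge cw(\wp)$ for every $s\in\mathcal T$. ∎

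For a slot length $h>0$, put $k=\lceil\wp/h\rceil$, $b=\wp-(k-1)h$ and $a=h-b$. Let $\theta$ be the least positive root of
$$a\cos\big((k-\tfrac12)\theta\big)+b\cos\big((k+\tfrac12)\theta\big)=0, \tag{3.18}$$
and define
$$\Lambda(\wp,h)=\frac{2\sin(\theta/2)}{|a+be^{\mathrm i\theta}|}.$$
The left side of (3.18) is nonpositive at $\pi/(2k-1)$, so $\theta\le\pi/(2k-1)$.

**Theorem 3:** Let $m=1$ and $n\ge2$. Take the costs (2.1) and the initial data given by (3.16), and consider synchronous schedules, with no deadline.

(i) If $\lambda\wp\ge\pi/2$, no schedule gives convergence.

(ii) If the trajectory converges and all but finitely many inter-event times are at least $h$, then
$$\lambda\Big(\wp+\frac h2\Big)c_h(2c_h-1)<\frac\pi2,\qquad c_h=\cos\frac{\pi h}{4\wp+2h}.$$

(iii) Some schedule $\mathcal T\subset h\mathbb N_0$ gives convergence if and only if $\lambda<\Lambda(\wp,h)$. In that case, $\mathcal T=h\mathbb N_0$ gives convergence for the costs (2.1) from all initial data.

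**Proof:** *Parts (i) and (ii).* Part (i) is the case $h=0$ of (ii). Let $\beta=\pi/(2\wp+h)$ and $w(z)=\sin(\beta\min\{z,\wp\})$. Then $w(z)\ge c_h\sin\beta z$ on $[0,\wp+h]$.

Take $s$ so large that all inter-event intervals meeting $[s-\wp,s]$ have length at least $h$. In (3.17), write $y=s-\wp+z$ with $0\le z\le l:=\min\{t-s,\wp\}$, and put $\psi(z)=\min\{y-[y],h\}-h/2$. Since $s-[y]\ge\wp+h/2-z+\psi$,
$$w(s-[y])\ge c_h\cos\beta(z-\psi)\ge c_h(c_h\cos\beta z+\sin\beta z\,\sin\beta\psi).$$

On each inter-event interval, $\psi$ rises with unit slope from $-h/2$ to $h/2$ and then stays there. Thus the integral of $\sin\beta\psi$ is nonnegative over any final segment of such an interval. Over any other segment of it, the integral is at least $-(1-c_h)/\beta$. The latter bound therefore holds over every subinterval of $[0,l]$.

As $\sin\beta z$ increases from $0$ on $[0,l]$, the second mean value theorem gives
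$$\int_0^lw(s-[y])\,dz\ge c_h\big(c_h-(1-c_h)\big)\frac{\sin\beta l}\beta .$$
If the inequality in (ii) fails, then $\lambda c_h(2c_h-1)\ge\beta$. So (3.17) holds, and Lemma 2 excludes convergence.

*Sufficiency in (iii).* For any initial data, $x+v$ decays exponentially, and hence so does $\sum_ix_i$. Under $\mathcal T=h\mathbb N_0$, the samples of mode $j\ge2$ satisfy, up to exponentially decaying terms,
$$z_{l+1}=z_l-\lambda_j(az_{l-k+1}+bz_{l-k}).$$
For small $\lambda_j>0$, all characteristic roots lie in the open unit disk, and $1$ is never a root. A root $e^{\mathrm i\vartheta}$ with $0<\vartheta\le\pi$ occurs exactly when
$$2\mathrm i\sin(\vartheta/2)=-\lambda_j\big(ae^{-\mathrm i(k-1/2)\vartheta}+be^{-\mathrm i(k+1/2)\vartheta}\big). \tag{3.19}$$
The real part forces $\vartheta\ge\theta$. The modulus then forces $\lambda_j\ge\Lambda$, because $2\sin(\vartheta/2)/|a+be^{\mathrm i\vartheta}|$ is increasing. By continuity of the roots, all modes decay if $\lambda<\Lambda$.

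*Necessity in (iii) for $k\ge2$.* Let $\lambda\ge\Lambda$. Both angles $(k\pm\frac12)\theta$ lie in $(0,\pi)$, so (3.19) holds with $(\vartheta,\lambda_j)=(\theta,\Lambda)$. Multiplying it by $e^{\mathrm i(l+1/2)\theta}$ and taking imaginary parts gives
$$\sin(l+1)\theta-\sin l\theta=\Lambda\big(a\sin(k-1-l)\theta+b\sin(k-l)\theta\big).$$
Let $w(z)=\sin(\min\{\lceil z/h\rceil,k\}\theta)$. It is positive and nondecreasing because $(k-\frac12)\theta\le\pi/2$. With $j=\min\{(t-s)/h,k\}$, the bound $w(s-[y])\ge w(s-y)$ shows that the right side of (3.17) is at least
$$\Lambda\sum_{l=0}^{j-1}\big(a\sin(k-1-l)\theta+b\sin(k-l)\theta\big)=\sin j\theta=w(t-s).$$
So Lemma 2 applies.

*Necessity in (iii) for $k=1$.* Solving (3.18) gives $\Lambda=1/\wp$ for $h\le4\wp$, and $\Lambda=2/(h-2\wp)$ otherwise. If $\lambda\wp\ge1$, Lemma 2 applies with $w=1$.

Suppose instead that $\lambda(h-2\wp)\ge2$. By Lemma 2, we may assume that $\mathcal T=\{t_0,t_1,\dots\}$ is infinite. The samples $X_l=X(t_l)$, with $X_{-1}=(1,0)$, satisfy
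$$X_{l+1}=\big(1-\lambda(t_{l+1}-t_l-\wp)\big)X_l-\lambda\wp X_{l-1}.$$
Thus $\|X_{l+1}\|\ge(1+\lambda\wp)\|X_l\|-\lambda\wp\|X_{l-1}\|$. Since $\|X_0\|=\|X_{-1}\|=1$, the norms never decrease. ∎

**Corollary 2:** Let $m=1$.

(i) For $n\ge2$, the supremum of the minimum inter-event times that can be guaranteed by synchronous rules solving the DOP is $2\delta+O(\delta^2)$ as $\delta\downarrow0$.

(ii) Let all $p_i$ be equal and $n\ge2r$. For the costs (2.1), there are initial data from which rule (3.2), with any $\kappa_1,\kappa_2,\gamma$, fails to converge if $\delta\le0$. For small $\delta>0$, it either fails to converge or has infinitely many inter-event times below $2\delta+C\delta^2$, where $C$ depends only on $\lambda$.

**Proof:** One has $c_h(2c_h-1)=1-O(h^2)$. Hence, for a large $C$ and all small $\delta$, the value $h=2\delta+C\delta^2$ violates the inequality in Theorem 3(ii). Together with (3.15), this proves (i).

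For (ii), let $U_i\in\mathbb R^r$ be the rows of a matrix whose columns form an orthonormal basis of the range of $\Pi$. Then $\|U_i\|^2=p_i=r/N$. Along $x_i=-v_i=U_i\otimes X$, with $X$ as in (3.16), condition (3.2) is the same for all agents. The resulting schedule is synchronous, so Theorem 3 applies to $X$. ∎

**Remark 1:** The deadline and synchrony cannot both be dropped. Take two agents, $m=1$, the costs (2.1), and any $\wp>0$. Up to exponentially decaying terms, $X=(x_1-x_2)/2$ moves with velocity equal to minus the sum of its latest delivered samples, one from each agent.

From time $\wp$ on, repeat the following round:

1. Agent 1 broadcasts, and a time $\wp+1+2\wp^2$ passes.
2. Agent 1 broadcasts, and a time $\wp+2+1/(2\wp)$ passes.
3. Both agents broadcast, and a time $\wp+(1+\wp)^2/(2\wp)$ passes.

Suppose a round starts with state $X$ and common delivered sample $P$, and put $y=\wp X+(1+\wp)P$. The second sample is $-2\wp y-P$, and the state at its delivery is $-(1+2\wp)y$. The joint sample is $P'=2\wp y$, and the round ends at $X'=-2(1+\wp)y$. Hence $y'=0$, so the map of one round is nilpotent. This instance therefore converges for every delay and in every dimension. The mechanism resembles act-and-wait control [18].

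## 4. A numerical example

The values in this section come from the formulas above and not from simulation.

The $2\times3$ grid has Laplacian spectrum $0,1,2,3,3,5$, which is the spectrum reported for the example in [1]. Here $u=(1,-1)\otimes(1,-2,1)/\sqrt{12}$ and $\Gamma=16/3$. The parameters $\mu=\omega=0.4$ of [1] give $\wp^*\approx0.2765$. For $n\ge2$ and $0<\delta\le\varepsilon\le\varepsilon_0$, Theorem 1 requires $(1-C\varepsilon)\,8/(3\delta)$ broadcasts per unit time from every rule with deadline $\varepsilon$ that solves the DOP.

For $m=1$, one has $\wp^*=\pi/10$. The rate $8/(3\delta)$ is attained asymptotically with periods close to $3\delta$ at the four corners and $3\delta/2$ at the two middle agents. Unequal periods matter more on a star, where $\Gamma=4(N-1)/N$ is below $4$ for every $N$.

For synchronous slots of length $h=\wp/k$, the condition of Theorem 3(iii) becomes $\lambda\wp<2k\sin\frac\pi{4k+2}$. This is the periodic threshold of [11], which is now seen to bind every synchronous rule when $m=1$ and $n\ge2$. For the grid it gives the following limits.

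| Slots per delay $k$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| Supremum of tolerable delays | 0.2000 | 0.2472 | 0.2778 | 0.2953 | 0.3142 |

## 5. Conclusions

For $n\ge2r$ and a short deadline, every rule solving the DOP with the delayed PI protocol needs a worst-case broadcast rate of order at least $1/\delta$ near the critical delay. For $\mu\omega=1$, periodic broadcasting attains this order, and it attains the constant when $r=1$ or all $p_i$ are equal. For synchronous slotted broadcasts with that gain, $n\ge2$ and isotropic quadratic costs, it has exactly the largest convergence region. The lower bounds do not cover scalar decisions or protocols that extrapolate received values. Matching upper bounds for other gains, and the sharp constant on the remaining graphs, are not established here.
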